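\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Separation Principle, up to a Polylogarithmic Factor, for Robust Output-Feedback Predictive Control with Two-Sided Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tube-based model predictive control (MPC) protects a nominal trajectory with an ancillary feedback, which is usually linear. When only noisy outputs are measured, finding the narrowest tube is a minimax problem over sets of states. We show that a point estimator followed by a nominal MPC comes within a polylogarithmic factor of this optimum. The setting is a linear model, for instance a Koopman predictor, with $p$ two-sided constraints. Disturbances and measurement errors lie in a symmetric polytope described by $r$ bounded coordinates. The estimator solves a reweighted least-squares problem and does not know the constraints. The regulator minimizes an $\ell_q$ cost and does not know the sensors or the noise. Over $N$ steps, their peak constraint usage is at most $O(\log(pN)\log(rN)\log^2N)$ times that of the best causal output feedback for the model, whatever the state dimension. The same order holds for all time under stabilizability, observability and full-dimensional noise, provided that the horizon $N$ exceeds a model-dependent threshold. The constants are large, so the result concerns scaling. Finite-horizon examples show that affine controllers, and separated designs built on the central set-membership estimate, can lose $\Omega(\sqrt p)$. Every separated design with a consistent estimator can lose $\Omega(\log p)$.
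\end{abstract}

\begin{IEEEkeywords}
Model predictive control, output feedback, separation principle, state constraints, robustness.
\end{IEEEkeywords}

\section{Introduction}
Tube-based MPC~\cite{mayne05} divides robust constrained control into two tasks. A nominal controller plans under tightened constraints, and an ancillary feedback keeps the plant near the plan. Koopman predictors~\cite{korda} carry this scheme over to nonlinear plants, with the modeling residual treated as a bounded disturbance~\cite{rkmpc}. Zhang \emph{et al.}~\cite{rlpc} further replace the nominal optimizer by an actor-critic policy. Extensions to bilinear predictors and to input-output data are studied in~\cite{dejong,strasser}. In~\cite{rkmpc,rlpc} the state is measured exactly, and the ancillary feedback is a linear gain in the lifted space. The resulting tube is assumed to fit inside the constraints. If it does not fit, no amount of learning in the nominal controller can restore the guarantee. It is therefore natural to ask how close a tractable ancillary controller can come to the narrowest tube, particularly when the lifted dimension is large and the state has to be estimated.

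For quadratic costs and Gaussian noise, the separation principle answers the corresponding question. For hard bounds the known answers are of two kinds. The tractable ones include observer-based tubes~\cite{mayne06}, affine output-feedback policies~\cite{goulart} and linear $\ell_1$ design~\cite{dahleh}, but nonlinear controllers can outperform linear ones~\cite{stoorvogel}. The exact ones propagate the set of states compatible with the data and apply a function of that set~\cite{bertsekas,shamma}. Shamma and Tu~\cite{shamma} construct this function for a scalar input, and also treat fully actuated plants. Moving horizon estimation~\cite{rao} has been combined with MPC, for example in the min-max scheme of~\cite{copp}, with guarantees of boundedness.

Approximation ratios have been studied in adjustable robust optimization, where the uncertainty is observed exactly. For two-stage covering problems with $m$ uncertain parameters, affine policies have worst-case ratio $O(\sqrt m)$, which is essentially tight~\cite{bg}. The ratio is polylogarithmic for packing uncertainty sets~\cite{elhousni}. For multistage covering problems, the ratio $O(\sqrt m)$ is obtained in~\cite{thoma}. We know of no tractable output feedback with a subpolynomial ratio for general multivariable constrained linear systems.

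This paper gives such a controller for two-sided constraints and symmetric polytopic noise. Its main features are as follows.

First, it is separated in the classical sense. The estimator is designed without the constraints, the regulator without the sensors and the noise, and only a point estimate passes between them. On a finite mission its ratio to the best causal output feedback is polylogarithmic for every time-varying linear model. Under the assumptions of Section~\ref{sec:main}, a receding-horizon version has such a ratio for all time and can serve as the ancillary controller in~\cite{rlpc}.

Second, the estimator is of a new type. Pointwise accuracy does not suffice for separation: the central estimate is pointwise optimal, yet it can cost a factor $\Omega(\sqrt p)$ with any regulator that does not know the noise model. What suffices is that every noise coordinate is revised little, in the sense of quadratic variation, at every time scale. We achieve this with one quadratic program per step.

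Several ideas are borrowed. Greedy $\ell_q$ minimization and the logarithmic lower bound come from online load balancing~\cite{awerbuch,azar}, and online algorithms were used in robust optimization in~\cite{gupta}. The estimator uses the device of defensive forecasting~\cite{vovk}, and its task is related to chasing nested convex bodies~\cite{bubeck}. The dyadic decomposition is that of the Rademacher--Menshov theorem~\cite{ks}.

Section~II formulates the problem and Section~III describes the controller. Section~IV states the guarantees, Section~V gives lower bounds, and Section~VI concludes. The guarantees are proved in the appendix.

\textbf{Notation:} $\|\cdot\|_q$ is the $\ell_q$ norm and $\|\cdot\|$ the Euclidean norm. The norm of a matrix is the one induced from $\|\cdot\|$ to $\|\cdot\|_\infty$. We write $(a,b)$ for a stacked vector and $a\circ b$ for the entrywise product. Throughout, $N=2^L$ with $L\ge1$. For $0\le\ell\le L$, $\mathcal I_\ell$ is the partition of $(0,N]$ into consecutive blocks $I=(i,i']$ of length $2^\ell$. For a sequence $a_t$ we put $\Delta_Ia=a_{i'}-a_i$. The largest multiple of $2^\ell$ not exceeding $t$ is $t_\ell$.

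\section{Problem formulation and preliminaries}
\subsection{Control problem and preliminary solution}
Consider the plant
\begin{equation}\label{eq:plant}
x(k+1)=f(x(k),u(k))+w_x(k),\qquad y(k)=g(x(k))+w_y(k),
\end{equation}
where $u\in\R^m$, only $y$ is measured, and $w_x,w_y$ are bounded. The constraints are $\|S_xx\|_\infty\le1$ and $\|S_uu\|_\infty\le1$, with $p$ rows in total.

Let $z=\Psi(x)\in\R^{\bar n}$ be a lifting that contains the state, so that $x=C_xz$. Let $(A,B,C)$ be a linear predictor. We assume that, whenever $(x,u)$ satisfies the constraints, every possible successor $(x^+,y^+)$ satisfies
\begin{equation}\label{eq:res}
\big(\Psi(x^+)-A\Psi(x)-Bu,\ y^+-C\Psi(x^+)\big)\in\mathcal D:=\{(Gw,Hw):w\in\W\}.
\end{equation}
Here $\W=\mathcal L\cap[-1,1]^r$ for a subspace $\mathcal L\subseteq\R^r$. Every origin-symmetric polytope with $r$ pairs of facets, and every centered zonotope with $r$ generators, has the form of $\mathcal D$.

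As in~\cite{rlpc}, a nominal policy generates $\hat z(k+1)=A\hat z(k)+B\hat u(k)$, and the applied input is $u=\hat u+\tilde u$. With $e=z-\hat z$ and $\tilde y=y-C\hat z$, we obtain the error system
\begin{equation}\label{eq:err}
\begin{aligned}
e(k+1)&=Ae(k)+B\tilde u(k)+Gw(k),\qquad w(k)\in\W,\\
\tilde y(k+1)&=Ce(k+1)+Hw(k),\\
s(k)&=Se(k)+E\tilde u(k)\in\R^p.
\end{aligned}
\end{equation}
For the plant~\eqref{eq:plant}, $s=(S_xC_xe,S_u\tilde u)$. A bound on $\|s\|_\infty$ is thus the margin by which the nominal constraints are tightened. The solution in~\cite{rkmpc,rlpc} is $\tilde u=Ke$, which requires $e$ to be measured. From now on~\eqref{eq:err} is an arbitrary linear system.

\subsection{Definitions about optimal tubes and separated controllers}
\begin{definition}[Optimal tube radius]
A causal controller is any family of maps $\tilde u(k)=\pi_k(\tilde y(1),\dots,\tilde y(k))$. For~\eqref{eq:err} with $e(0)=0$, let
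\[
\rho_N^*=\inf_\pi\sup_{w}\max_{0\le k\le N}\|s(k)\|_\infty,\qquad
\rho_\infty^*=\inf_\pi\sup_{w}\sup_{k\ge0}\|s(k)\|_\infty .
\]
\end{definition}
The competing controllers know the whole model. They may be nonlinear and may use unlimited memory and computation.

\begin{definition}[Separated controller]
A separated controller has two parts. The \emph{estimator} maps the past inputs and the measurements to a point $\bar e(k)$, and does not depend on $S,E$. The \emph{regulator} is a deterministic causal map from the estimates to $\tilde u(k)$, and does not depend on $C,G,H,\W$. The estimator is \emph{consistent} if $\bar e(k)$ is always a state compatible with the data.
\end{definition}

\section{Design of the separated predictive controller}
\subsection{Control structure}
The controller works on windows with local time $t=0,\dots,N$, in one of two modes.

\emph{Mode F (finite mission).} There is one window and $e(0)=0$. All matrices in~\eqref{eq:err} may depend on time. Initial uncertainty can therefore be injected through $w(0)$, and a mission of any length can be padded with zero outputs. A \emph{scenario} is a noise sequence $\bm w=(w(0),\dots,w(N-1))$.

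\emph{Mode R (receding horizon).} The matrices are constant, and window $i$ covers $k=iN+t$. A scenario consists of an arbitrary state at local time $-N$ and a sequence $\bm w=(w(-N),\dots,w(N-1))$. The measurements of the window start at local time $-N+1$. In the first window, the inputs before time $0$ and the measurements up to time $0$ are set to zero.

In both modes $\bm w$ has $R\le2rN$ coordinates. Let $\mathcal K_t$ be the set of noise sequences, with entries in $\W$, of the scenarios that reproduce the measurements of the window up to time $t$ under the applied inputs. These sets are nested polytopes in $[-1,1]^R$.

\subsection{Reweighted least-squares estimator}
The first window starts from the zero scenario, with $\bm w_0=0$ and $\bar e(0)=0$. A later window starts from the final estimated trajectory of its predecessor, restricted to the last $N$ steps and continued with zero noise. Thus $\bm w_0\in\mathcal K_0$, and the state estimate does not jump between windows.

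For each level $0\le\ell\le L$ the estimator keeps weights $\omega^\ell_t\in\R^R$. They are reset to $\omega^\ell_{-1}=\omega^\ell_0=\bm1$ in each window. Define
\begin{align}
\theta_t&=\sum_{\ell=0}^L\omega^\ell_{t-1}\circ(\bm w_t+\bm w_{t_\ell}),\label{eq:theta}\\
\omega^\ell_{t+1}&=\omega^\ell_t-\tfrac1{32}\,\omega^\ell_{t-1}\circ(\bm w_t+\bm w_{t_\ell})\circ(\bm w_{t+1}-\bm w_t).\label{eq:omega}
\end{align}
For $t\ge1$ we can write $\theta_t=P_t\circ\bm w_t+c_t$, where
\[
P_t=\sum_{\ell}\omega^\ell_{t-1}+\sum_{\ell:\,t_\ell=t}\omega^\ell_{t-1},\qquad
c_t=\sum_{\ell:\,t_\ell<t}\omega^\ell_{t-1}\circ\bm w_{t_\ell}
\]
are known at time $t-1$. The new noise estimate is
\begin{equation}\label{eq:qp}
\bm w_t=\arg\min_{\bm w\in\mathcal K_t}\ \tfrac12\ip{P_t\circ\bm w}{\bm w}+\ip{c_t-\theta_{t-1}}{\bm w}.
\end{equation}
The state estimate $\bar e(t)$ is the state at time $t$ of a scenario with noise $\bm w_t$ that reproduces the data.

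The weights are positive by Theorem~\ref{th:est}, so~\eqref{eq:qp} is a strictly convex quadratic program. The estimates of $w(t),w(t+1),\dots$ remain zero, because the data do not constrain these entries and their linear terms vanish.

\subsection{Nominal predictive regulator}
Let $q=\max\{2,\ln(2pN)\}$. At time $t$ the regulator applies the first input of any solution of
\begin{equation}\label{eq:mpc}
\min\ \sum_{\tau\ge t}\beta^{q\tau}\|Se(\tau)+E\tilde u(\tau)\|_q^q\quad
\text{s.t.}\quad e(t)=\bar e(t),\quad e(\tau+1)=Ae(\tau)+B\tilde u(\tau).
\end{equation}
In mode F, $\beta=1$ and the sum ends at $\tau=N$.

In mode R, $\beta=2^{1/(2N)}$ and we impose $\tilde u(\tau)=Ke(\tau)$ for $\tau\ge2N$, where $F=A+BK$ is Schur stable. The terms with $\tau\ge2N$ form a convex terminal cost. This series converges under condition~\eqref{eq:N} below, and it is a finite sum if $K$ is deadbeat.

In both modes a solution exists, since~\eqref{eq:mpc} minimizes a norm over a finite-dimensional affine space. There are at most $2Nm$ decision variables. Algorithm~\ref{alg} summarizes one window.

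\begin{algorithm}[h]
\caption{One window of the separated controller.}\label{alg}
\begin{algorithmic}[1]
\State Initialize $\bm w_0$ and $\bar e(0)$, reset the weights, and compute $\theta_0$.
\For{$t=0,\dots,N$}
\State If $t\ge1$, measure $\tilde y(t)$, solve~\eqref{eq:qp}, and compute $\bar e(t)$, $\theta_t$ and $\omega^\ell_t$.
\State If $t=N$ in mode R, pass to $t=0$ of the next window.
\State Otherwise solve~\eqref{eq:mpc} and apply $u=\hat u+\tilde u(t)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Main theoretical results}\label{sec:main}
We first bound the revisions made by the estimator. We then state the separation principle in both modes, and finally return to the nonlinear plant. Problems~\eqref{eq:qp} and~\eqref{eq:mpc} are assumed to be solved exactly. Put
\[
\Lambda=\ln\big(8rN(L+1)\big),\qquad
\alpha_N=24\,q\Lambda(L+1)(L+4)=O\big(\log(pN)\log(rN)\log^2N\big).
\]

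\begin{theorem}[Variation of the estimates]\label{th:est}
Let $\mathcal K_0\supseteq\dots\supseteq\mathcal K_N$ be nonempty closed convex subsets of $[-1,1]^R$, and let $\bm w_0\in\mathcal K_0$. Under~\eqref{eq:theta}--\eqref{eq:qp} all weights are positive. For every coordinate $j$ and every level $\ell$,
\[
\sum_{I\in\mathcal I_\ell}(\Delta_I\bm w)_j^2\le64\ln\big(2R(L+1)\big).
\]
\end{theorem}
Proof: see Appendix~\ref{app:est}.

\begin{theorem}[Separation on a finite mission]\label{th:fin}
For every time-varying system~\eqref{eq:err} with $e(0)=0$, and every noise sequence in $\W$, the controller in mode F achieves
\[
\max_{0\le k\le N}\|s(k)\|_\infty\le\alpha_N\,\rho_N^*.
\]
\end{theorem}
Proof: see Appendices~\ref{app:lem} and~\ref{app:fin}.

\begin{remark}
The factor does not depend on the numbers of states, inputs or sensors, nor on the entries of the matrices. The idea of the proof is as follows. By Theorem~\ref{th:est}, the revisions of the estimate can be given random signs, scaled down by $O(\Lambda)$, and used as an admissible noise sequence. Any robust controller must cope with that sequence. Correlating its response with the signs shows that the revisions can be compensated cheaply in a square-sum sense. The $\ell_q$ regulator turns this into a bound on the peak.
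\end{remark}

For mode R we make the following assumptions.
\begin{enumerate}
\item[(A1)] $F=A+BK$ is Schur stable.
\item[(A2)] $s=(S_1e,S_2\tilde u)$, where $S_2$ has full column rank. The pairs $(C,A)$ and $(S_1,A)$ are observable.
\item[(A3)] $\mathcal D$ contains the origin in its interior.
\end{enumerate}
By (A2) there are constants $\Gamma_y$ and $\Gamma_s$ with the following properties. If the input is zero, the noise is in $\W$, and $\bar n$ consecutive measurements vanish, then $\|e\|\le\Gamma_y$ at those times. If the noise is zero from time $k$ on, then $\|e(k)\|\le\Gamma_s\sup_{i\ge k}\|s(i)\|_\infty$. We require
\begin{equation}\label{eq:N}
N\ge\bar n,\qquad \tfrac1N(e,-Ce)\in\mathcal D\ \text{ for all }\|e\|\le\Gamma_y,\qquad
\Gamma_s\sum_{i\ge0}2^{i/N}\|(S+EK)F^i\|\le N.
\end{equation}
Under (A1)--(A3), this holds for all large $N$. The horizon is the only design parameter that the estimator and the regulator share.

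Let $\mathcal E$ be the set of states compatible with $N$ steps of zero inputs and zero measurements, with noise in $\W$ and an arbitrary starting state. It contains the origin.

\begin{theorem}[Separation for all time]\label{th:inf}
Assume (A1)--(A3) and~\eqref{eq:N}. For every $e(0)\in\mathcal E$ and every noise sequence in $\W$, the controller in mode R achieves
\[
\sup_{k\ge0}\|s(k)\|_\infty\le40\,\alpha_N\,\rho_\infty^*.
\]
\end{theorem}
Proof: see Appendix~\ref{app:inf}.

\begin{theorem}[Closed-loop robustness]\label{th:nl}
Assume~\eqref{eq:res}, (A1)--(A3), \eqref{eq:N}, and $\Psi(x(0))-\hat z(0)\in\mathcal E$. Let the nominal policy, learned or not, keep $\|(S_xC_x\hat z,S_u\hat u)\|_\infty\le1-\eta$ at all times, where $\eta\ge40\alpha_N\rho_\infty^*$. Then, in mode R, the plant~\eqref{eq:plant} satisfies its constraints at all times. If in addition $\hat z,\hat u\to0$, then
\[
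\limsup_{k\to\infty}\|(S_xx(k),S_uu(k))\|_\infty\le40\alpha_N\rho_\infty^*.
\]
\end{theorem}
Proof: see Appendix~\ref{app:nl}.

\begin{remark}
These results have three limitations. The constants are too large to serve as design margins for small plants. The controller neither needs nor computes the optimal radius, so checking the hypothesis on $\eta$ requires an upper bound for it. Finally, the comparison is with controllers that are robust for the model~\eqref{eq:err}. A controller that knows $f$ and $g$ may do better on the plant itself.
\end{remark}

\section{Examples and lower bounds}
All three examples are finite missions, and outputs that are not mentioned are zero. The first two show that two natural alternatives lose a polynomial factor. The third shows that some loss is unavoidable under separation.

\subsection{Affine controllers}
The first example is the classical projection-constant argument~\cite{sobczyk}.

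\begin{proposition}
For every power of two $p\ge2$, there is a system with $r=p$, $N=2$ and $\rho_N^*\le1$ on which every affine controller has worst-case peak at least $\sqrt p/2$.
\end{proposition}
\begin{IEEEproof}
Let $\Xi$ be the Sylvester--Hadamard matrix of order $p$. Then $\Pi=(I+\Xi/\sqrt p)/2$ is a projection of trace $p/2$. Take $\W=[-1,1]^p$ and
\[
e(1)=\Pi w(0),\qquad \tilde y(1)=e(1),\qquad s(1)=e(1)+(I-\Pi)\tilde u(1).
\]
A controller can choose $\tilde u(1)\in\W$ with $\Pi\tilde u(1)=e(1)$. Then $s(1)=\tilde u(1)$, so $\rho^*_N\le1$.

An affine controller gives $s(1)=Zw(0)+\text{const}$, with $\Pi Z=\Pi$ and $Z\Pi=Z$. Hence $\operatorname{tr}Z=\operatorname{tr}\Pi Z=p/2$, and $\operatorname{tr}\Xi Z=p^{3/2}/2$. Since $\Xi$ has entries $\pm1$, some row of $Z$ has $\ell_1$ norm at least $\sqrt p/2$.
\end{IEEEproof}

\subsection{Central and least-squares estimators}
The central estimator returns, in each coordinate, the midpoint of the values compatible with the data. It minimizes the worst-case error in every coordinate at every time~\cite{shamma}. The ordinary least-squares estimator uses the point of $\mathcal K_t$ of least Euclidean norm.

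\begin{proposition}\label{pr:central}
For every power of two $n$, there is a family of systems with $p=N=2n$, $r=3n$ and $\rho_N^*=O(1)$, differing only in $G$ and $H$, with the following property. Every regulator fed by the central estimator, or by the ordinary least-squares estimator, has worst-case peak at least $\sqrt n/4$ on some member of the family.
\end{proposition}
\begin{IEEEproof}
By Kashin's theorem~\cite{kashin}, there is an absolute constant $c>0$ such that, for every $n$, some $M\in\R^{n\times2n}$ satisfies $c\,\mathbb B\subseteq M[-1,1]^{2n}\subseteq\mathbb B$. Here $\mathbb B$ is the Euclidean unit ball.

The state is $(e^1,e^2)\in\R^n\times\R^n$. The part $e^1$ is set by $w(0)$ and then stays constant. Its coordinate $i$ is measured at time $2i-1$, possibly with an error, and again at time $2i$, exactly. A scalar input at time $2i-1$ is stored in $e^2_i$. The final output is
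\[
s(N)=M^\dagger(e^1-e^2)+(I-M^\dagger M)\tilde u(N).
\]
Since $Ms(N)=e^1-e^2$, we always have $\|s(N)\|_\infty\ge\|e^1-e^2\|$. The state is known at time $N$, so the last input can achieve $\|s(N)\|_\infty\le\|e^1-e^2\|/c$.

The noise model is indexed by a set $J\subseteq\{1,\dots,n\}$. Let $h_i$ be the rows of a Hadamard matrix of order $n$.
\begin{itemize}
\item For $i\in J$, $e^1_i=\ip{h_i}{v}/n$ with a common $v\in[-1,1]^n$. The error in its first measurement is the average of $n$ further noise coordinates.
\item For $i\notin J$, $e^1_i\in[-1,1]$ is free and both measurements are exact.
\end{itemize}
A controller that knows $J$ stores $0$ for $i\in J$ and the measurement otherwise. This gives $\|e^1-e^2\|\le1$, so $\rho_N^*\le1/c$.

Now take $v=0$, all measurement errors for $i\in J$ equal to $1$, and all free coordinates equal to $1/2$. At time $2i-1$, both estimators return the true values of $e^1$ before coordinate $i$, the value $1/2$ at coordinate $i$, and $0$ after it. Indeed, for $i\in J$ the compatible range of $e^1_i$ is $[0,1]$, and least squares selects $v=h_i/2$. Every later coordinate has compatible range $[-1,1]$.

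The stored value $e^2_i$ therefore depends only on $J\cap\{1,\dots,i-1\}$. Recursively, put $i$ in $J$ exactly when $e_i^2\ge1/4$. Then $|e^1_i-e^2_i|\ge1/4$ for every $i$.
\end{IEEEproof}

On the same family, Theorem~\ref{th:fin} gives a peak of $O(\log^4n)$.

\subsection{Arbitrary separated controllers}
The last example adapts the load-balancing bound of~\cite{azar}.

\begin{proposition}
For $p=2^n$, there is a family of systems with $r=1$, $N=O(n)$ and $\rho^*_N\le2$ such that every separated controller with a consistent estimator has worst-case peak at least $n$ on some member.
\end{proposition}
\begin{IEEEproof}
The state $e\in\R^p$ is measured exactly, $A=I$, and $s(N)=e(N)$ with $N>n$. The noise model is a chain of dyadic intervals $V_1\supset\dots\supset V_{n+1}$, where $V_1$ contains all coordinates and each interval is a half of its predecessor. For $1\le k\le n$, the scalar $w(k-1)$ is added to the coordinates in $V_k$. For every dyadic interval of size $2^{n-k+1}$, the input at time $k$ can add a constant on one half and subtract it on the other.

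A controller that knows the chain moves $w(k-1)$ onto $V_k\setminus V_{k+1}$. These sets are disjoint, so $\rho_N^*\le2$.

A consistent estimator returns the true state, so the input of a regulator at time $k$ does not depend on $V_{k+1}$. Take $w\equiv1$, and let $V_{k+1}$ be the half of $V_k$ on which the mean of the state is larger after that input. The mean on the current interval grows by at least $1$ in each of the $n$ steps.
\end{IEEEproof}

\section{Conclusions}
For linear models with two-sided constraints and symmetric polytopic noise, estimation and robust control can be separated at a polylogarithmic cost in tube radius. This holds on every finite mission, and for all time under (A1)--(A3) with a long enough horizon. Each step requires one quadratic program and one nominal convex program, and the controller can be combined with a learned nominal policy for a Koopman predictor. The exact price of separation remains open between the logarithmic lower bound and the product of four logarithms obtained here. It would also be useful to reduce the constants, and to allow the regulator to be approximated by an actor-critic network.

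\appendices
\section{}
\subsection{Proof of Theorem~\ref{th:est}}\label{app:est}
We show that a large variation forces a large weight, whereas the total weight stays bounded.

Put $\gamma=1/32$. Fix $j$ and $\ell$, and write $x_t=(\bm w_t)_j$ and $\omega_t=(\omega^\ell_t)_j$. Let
\[
\delta_t=x_{t+1}-x_t,\qquad b_t=x_t+x_{t_\ell},\qquad V_\ell=\sum_{I\in\mathcal I_\ell}(\Delta_Ix)^2,
\]
and $\delta_{-1}=0$. Note that $|\delta_t|,|b_t|\le2$.

\emph{1) Positivity.} Let $\varrho_t=\omega_{t-1}/\omega_t$ and $\zeta_t=\gamma\varrho_tb_t\delta_t$. Then~\eqref{eq:omega} reads $\omega_{t+1}=\omega_t(1-\zeta_t)$. We have $\varrho_0=1$. If $0<\varrho_t\le4/3$, then $|\zeta_t|\le1/6$, and hence $0<\varrho_{t+1}\le6/5$. By induction all weights are positive and~\eqref{eq:qp} is well defined.

\emph{2) Lower bound on one weight.} These bounds give
\[
\zeta_t^2\le8\gamma^2\delta_t^2,\qquad |\varrho_{t+1}-1|=\varrho_{t+1}|\zeta_t|\le4\gamma|\delta_t|.
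\]
It follows that $|\zeta_t-\gamma b_t\delta_t|\le8\gamma^2|\delta_{t-1}\delta_t|$. Since $\ln(1-\zeta)\ge-\zeta-\zeta^2$ for $|\zeta|\le1/2$,
\[
\ln\omega_N\ge-\gamma\sum_{t=0}^{N-1}b_t\delta_t-16\gamma^2V_0 .
\]
Summing block by block gives
\[
-2\sum_{t=0}^{N-1}x_{t_\ell}\delta_t=V_\ell+x_0^2-x_N^2\ge V_\ell-1.
\]
The same holds at level $0$, where $t_0=t$. As $16\gamma^2=\gamma/2$, the terms in $V_0$ cancel, and
\begin{equation}\label{eq:low}
\ln\omega_N\ge\gamma(V_\ell/2-1).
\end{equation}

\emph{3) Upper bound on the total weight.} By~\eqref{eq:theta} and~\eqref{eq:omega}, the sum of all weights at time $N$ is
\[
R(L+1)-\gamma\sum_{t=0}^{N-1}\ip{\theta_t}{\bm w_{t+1}-\bm w_t}.
\]
Summation by parts turns the last sum into
\[
\ip{\theta_0}{\bm w_N-\bm w_0}+\sum_{t=1}^{N-1}\ip{\theta_t-\theta_{t-1}}{\bm w_N-\bm w_t}.
\]
The first term is at least $-4R(L+1)$. Each remaining term is nonnegative, because $\theta_t-\theta_{t-1}$ is the gradient of the cost in~\eqref{eq:qp} at its minimizer and $\bm w_N\in\mathcal K_t$. Thus every weight at time $N$ is at most $\frac98R(L+1)$. By~\eqref{eq:low},
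\[
V_\ell\le2+64\ln\big(\tfrac98R(L+1)\big)\le64\ln\big(2R(L+1)\big).
\]
\hfill$\square$

\subsection{Two lemmas on a single window}\label{app:lem}
The first lemma concerns the regulator alone. Its index set is finite or countable.

\begin{lemma}\label{lem:reg}
Let $q\ge2$, and let $\mathcal B_0\supseteq\dots\supseteq\mathcal B_N$ be subspaces of $\ell_q$. For $0\le t\le N$, let $\bm s_t$ have minimal norm in $\bm s_t+\mathcal B_t$. Let $a\in\ell_q$ be nonnegative. Suppose that each dyadic block $I=(i,i']$ has a vector $g_I$ with $\Delta_I\bm s-g_I\in\mathcal B_{i+1}$, and that $\sum_{I\in\mathcal I_\ell}g_{I,j}^2\le a_j^2$ for all $j$ and $\ell$. Then
\[
\max_t\|\bm s_t\|_q\le\|\bm s_0\|_q+\tfrac{\sqrt2}{4}\,q(L+1)(L+4)\|a\|_q .
\]
\end{lemma}
\begin{IEEEproof}
Let $\varphi(x)=|x|^q/q$ and $D(x,y)=\varphi(x)-\varphi(y)-\varphi'(y)(x-y)\ge0$. For $|x|,|y|\le\mu$,
\begin{align}
(\varphi'(x)-\varphi'(y))^2&\le2q\mu^{q-2}D(x,y),\label{eq:s1}\\
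(|x|^{q/2}-|y|^{q/2})^2&\le qD(x,y).\label{eq:s2}
\end{align}
For~\eqref{eq:s1}, put $h=\varphi'-\varphi'(y)$. Then $D=\int_y^xh$ and $h(x)^2=2\int_y^xhh'$, while $0\le h'\le q\mu^{q-2}$. For~\eqref{eq:s2}, expand both sides and use the weighted arithmetic-geometric mean inequality
\[
q|x||y|^{q-1}\le2|xy|^{q/2}+(q-2)|y|^q.
\]

By minimality, $\nu_t=\varphi'(\bm s_t)$, taken entrywise, annihilates $\mathcal B_{t'}$ for all $t'\ge t$. Define
\[
\mu_j=\max_t|\bm s_{t,j}|,\qquad D_{I,j}=D(\bm s_{i',j},\bm s_{i,j}),\qquad D_I=\sum_jD_{I,j},\qquad U_\ell=\sum_{I\in\mathcal I_\ell}D_I.
\]
We may assume $\mu\ne0$. Put $c=\sqrt{2q}\,\|a\|_q\|\mu\|_q^{q/2-1}$. Let $I\mapsto I'$ be an injection from a subset of $\mathcal I_\ell$ into $\mathcal I_\ell$. By~\eqref{eq:s1} and the Cauchy--Schwarz and H\"older inequalities,
\begin{equation}\label{eq:cs}
\sum_I\ip{\Delta_I\nu}{g_{I'}}\le\sum_ja_j\Big(2q\mu_j^{q-2}\sum_{I\in\mathcal I_\ell}D_{I,j}\Big)^{1/2}\le c\sqrt{U_\ell}.
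\end{equation}

For $I=(t-1,t]$, convexity gives $D_I\le\ip{\Delta_I\nu}{\Delta_I\bm s}$. The right side equals $\ip{\Delta_I\nu}{g_I}$, since $\nu_{t-1}$ and $\nu_t$ both annihilate $\mathcal B_t$. Hence~\eqref{eq:cs} yields $\sqrt{U_0}\le c$.

If $I$ and $I'$ are the left and right halves of a block, then
\[
D_{I\cup I'}-D_I-D_{I'}=\ip{\Delta_I\nu}{\Delta_{I'}\bm s}=\ip{\Delta_I\nu}{g_{I'}}.
\]
Therefore $U_{\ell+1}\le U_\ell+c\sqrt{U_\ell}\le(\sqrt{U_\ell}+c/2)^2$, and so $\sqrt{U_\ell}\le c(1+\ell/2)$.

Each interval $(0,t]$ is a disjoint union of blocks, at most one from each level. By~\eqref{eq:s2},
\[
\mu_j^{q/2}\le|\bm s_{0,j}|^{q/2}+\sum_{\ell=0}^L\Big(q\sum_{I\in\mathcal I_\ell}D_{I,j}\Big)^{1/2}.
\]
Taking $\ell_2$ norms over $j$ gives
\[
\|\mu\|_q^{q/2}\le\|\bm s_0\|_q^{q/2}+\tfrac14\sqrt q\,c\,(L+1)(L+4).
\]
Divide by $\|\mu\|_q^{q/2-1}$, and use $\|\bm s_t\|_q\le\|\mu\|_q$ for all $t$.
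\end{IEEEproof}

We now set up the comparison with an arbitrary controller. A \emph{trajectory} of a window is a solution of~\eqref{eq:err} whose noise lies in $\mathcal L$ and vanishes from time $N$ on. In mode R it must also satisfy $\tilde u=Ke$ from time $2N$ on. Trajectories form a linear space, and each is determined by its scenario and its inputs. The \emph{profile} of a trajectory is $(\beta^\tau s(\tau))_{\tau\ge0}$. It lies in $\ell_q$, by~\eqref{eq:N} in mode R.

Let $\mathcal B_t$ be the space of profiles of trajectories with zero scenario and zero inputs before $t$. Let $\mathcal N_t$ be the space of scenarios whose measurements under zero input vanish up to time $t$. Both families decrease with $t$. The \emph{acting times} are $0\le t\le N$ in mode F and $0\le t<N$ in mode R.

A \emph{reference policy with envelope $b$} assigns a trajectory to each scenario $\xi\in\mathcal N_0$ with noise in $\W$. This trajectory has scenario $\xi$ and zero inputs before time $0$, and
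\begin{enumerate}
\item[(i)] its input at an acting time $t$ depends only on $\xi$ modulo $\mathcal N_t$;
\item[(ii)] $\beta^\tau\|s(\tau)\|_\infty\le b(\tau)$ for all $\tau\ge0$.
\end{enumerate}
We regard $b$ as a vector in which each $b(\tau)$ is repeated $p$ times.

In a run of Algorithm~\ref{alg}, let $\xi_t$ be the scenario estimated at time $t$. Let $\bm s_t$ be the profile of the trajectory that has scenario $\xi_t$, the applied inputs before $t$, and the inputs planned by~\eqref{eq:mpc} from $t$ on. In mode R, the plan for $t=N$ is used only in the analysis.

\begin{lemma}\label{lem:win}
If a reference policy with envelope $b\in\ell_q$ exists, then
\begin{equation}\label{eq:win}
\max_{0\le t\le N}\|\bm s_t\|_q\le\|\bm s_0\|_q+6\sqrt2\,q\Lambda(L+1)(L+4)\|b\|_q.
\end{equation}
Moreover, at each acting time the true output satisfies
\begin{equation}\label{eq:true}
\|s(t)\|_\infty\le\|\bm s_t\|_q+2b(t).
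\end{equation}
\end{lemma}
\begin{IEEEproof}
\emph{1) The plans.} The estimated future noise is zero, and inputs from time $t$ on do not affect earlier outputs. Hence $\bm s_t$ has minimal norm in $\bm s_t+\mathcal B_t$.

Let $I=(i,i']$. Both $\xi_i$ and $\xi_{i'}$ reproduce the data up to time $i$, so $\Delta_I\xi\in\mathcal N_i$. The first input planned at time $i$ was applied. Thus $\Delta_I\bm s$ is the profile of a trajectory with scenario $\Delta_I\xi$ and zero inputs up to and including time $i$.

\emph{2) A random admissible scenario.} Fix a level $\ell$, and take independent uniform signs $\epsilon_I$ for $I\in\mathcal I_\ell$. Form the partial sums of the vectors $\epsilon_I\Delta_I\bm w$ in temporal order. Let $\chi_I=1$ if all partial sums that end before $I$ have $\ell_\infty$ norm at most $\sqrt{128}\,\Lambda$, and let $\chi_I=0$ otherwise.

By Theorem~\ref{th:est}, the squared increments of each coordinate sum to at most $64\Lambda$. The maximal Hoeffding inequality and a union bound give
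\[
\Pr(\chi_I=0)\le2R\exp\Big(-\frac{128\Lambda^2}{2\cdot64\Lambda}\Big)\le\frac12 .
\]
Put $\kappa=\sqrt{128}\,\Lambda+2$. Since $\Lambda\ge\ln32$, we have $\kappa\le12\Lambda$. Define
\[
\xi^\epsilon=\kappa^{-1}\sum_{I\in\mathcal I_\ell}\epsilon_I\chi_I\,\Delta_I\xi\in\mathcal N_0 .
\]
Each $\Delta_I\bm w$ has $\ell_\infty$ norm at most $2$. Hence the noise of $\xi^\epsilon$ lies in $\W$ for every choice of signs.

\emph{3) Responses to the revisions.} Let $T^\epsilon$ be the trajectory that the reference policy assigns to $\xi^\epsilon$. Let $g_I$ be the profile of the trajectory
\[
T_I=\frac{\kappa}{\mathbb E\chi_I}\,\mathbb E[\epsilon_IT^\epsilon].
\]
Since $\chi_J$ depends only on the signs before $J$, we have $\mathbb E[\epsilon_I\epsilon_J\chi_J]=0$ for $J\ne I$. So the scenario of $T_I$ is $\Delta_I\xi$.

The terms of $\xi^\epsilon$ from block $I$ onward lie in $\mathcal N_i$. By (i), the inputs of $T^\epsilon$ up to time $i$ depend only on the signs before $I$. The inputs of $T_I$ up to time $i$ therefore vanish. Together with step 1, this gives $\Delta_I\bm s-g_I\in\mathcal B_{i+1}$.

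The signs are orthonormal random variables. Bessel's inequality and (ii) give
\[
\sum_{I\in\mathcal I_\ell}g_{I,j}^2\le(2\kappa)^2b_j^2\le(24\Lambda b_j)^2.
\]
Lemma~\ref{lem:reg} with $a=24\Lambda b$ proves~\eqref{eq:win}.

\emph{4) The estimation error.} Let $\xi$ be the true scenario. The scenarios $\pm(\xi-\xi_t)/2$ lie in $\mathcal N_t$ and have noise in $\W$. By (i), the reference policy gives them the same inputs up to time $t$. Their outputs at time $t$ therefore differ by $S(e(t)-\bar e(t))$. By (ii), this vector has $\ell_\infty$ norm at most $2b(t)$. It is also the difference between the true and the planned output at time $t$. As $\beta\ge1$, \eqref{eq:true} follows.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:fin}}\label{app:fin}
Put $X=q\Lambda(L+1)(L+4)$, so that $X\ge60$ and $\alpha_N=24X$. Take $\rho>\rho_N^*$ and a causal controller with worst-case peak at most $\rho$.

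If two scenarios differ by an element of $\mathcal N_t$, induction on time shows that their closed-loop measurements and inputs agree up to time $t$. The controller is thus a reference policy with $b\equiv\rho$. By the choice of $q$,
\[
\|b\|_q\le\rho(2pN)^{1/q}\le\rho\exp(1).
\]
We have $\bm s_0=0$ and $6\sqrt2\exp(1)<23.1$. Lemma~\ref{lem:win} gives
\[
\|s(t)\|_\infty\le(23.1X+2)\rho\le\alpha_N\rho.
\]
Let $\rho$ decrease to $\rho_N^*$.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:inf}}\label{app:inf}
Take $\rho>\rho_\infty^*$ and a causal controller with worst-case peak at most $\rho$. Start it at local time $-N$ from the zero state, and let $T(w)$ be its closed-loop solution under the noise $w$. Steps 1 and 2 build a reference policy from it. Step 3 links the windows.

\emph{1) The unknown initial state.} Let $\xi\in\mathcal N_0$ have noise $w$ in $\W$, and let $e$ be its state under zero input. Since $N\ge\bar n$, we have $\|e(\tau)\|\le\Gamma_y$ for $-N<\tau\le0$. For $-N\le\tau<0$, use~\eqref{eq:N} to choose $v(\tau)\in\W$ with
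\[
(Gv(\tau),Hv(\tau))=\tfrac1N\big(e(\tau+1),-Ce(\tau+1)\big).
\]
Define $w'(\tau)=(1+\tau/N)w(\tau)+v(\tau)$ for $\tau<0$, and $w'(\tau)=w(\tau)$ afterwards. Then $w'/2$ has entries in $\W$.

Substitution shows that, from the zero state and under zero input, $w'$ produces the state $(1+\tau/N)e(\tau)$ and zero measurements up to time $0$. From time $0$ on it produces the same states and measurements as $\xi$.

Consider $T(w'/2)-T(-w'/2)$. It has noise $w'$ and peak at most $2\rho$. Its inputs up to time $0$ vanish, because the controller cannot yet distinguish $w'/2$ from $-w'/2$. Its state at time $0$ is therefore $e(0)$. Its input at time $t$ depends only on the zero-input measurements of $\xi$ up to $t$, as (i) requires. Denote its part on $\tau\ge0$ by $(e,\tilde u,s)$.

\emph{2) The terminal controller.} The noise vanishes from time $N$ on, so $\|e(\tau)\|\le2\Gamma_s\rho$ for $\tau\ge N$. Let $\sigma_\tau$ equal $1$ for $\tau\le N$, equal $2-\tau/N$ for $N\le\tau\le2N$, and equal $0$ afterwards. Define
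\[
\zeta(0)=0,\qquad \zeta(\tau+1)=F\zeta(\tau)+(\sigma_\tau-\sigma_{\tau+1})e(\tau+1).
\]
Then $(\sigma e+\zeta,\ \sigma\tilde u+K\zeta)$ solves the dynamics with the same noise. It agrees with $(e,\tilde u)$ up to time $N$, and it uses the gain $K$ from time $2N$ on. Its output is $\sigma s+(S+EK)\zeta$.

We have $2^{\tau/N}\sigma_\tau\le2$. The forcing terms of $\zeta$ have norm at most $2\Gamma_s\rho/N$ and all enter by time $2N$. By~\eqref{eq:N},
\[
2^{\tau/N}\|\sigma_\tau s(\tau)+(S+EK)\zeta(\tau)\|_\infty
\le4\rho+\frac{8\Gamma_s\rho}{N}\sum_{i\ge0}2^{i/N}\|(S+EK)F^i\|\le12\rho.
\]
This defines a reference policy with $b(\tau)=12\rho\beta^{-\tau}$. Since
\[
\sum_{\tau\ge0}\beta^{-q\tau}\le(1-2^{-1/N})^{-1}\le2N,
\]
we have $\|b\|_q\le12\rho\exp(1)$. The last term of~\eqref{eq:win} is therefore at most $c=12\cdot23.1X\rho$.

\emph{3) Linking the windows.} Since $e(0)\in\mathcal E$, the true solution extends to negative times in agreement with the zero data. Each window thus has a true scenario, and Lemma~\ref{lem:win} applies to it.

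Let $v_i$ be the value of $\|\bm s_0\|_q$ in window $i$, so $v_0=0$. The plan at $t=N$ is feasible at $t=0$ of the next window, where its weights are smaller by the factor $\beta^N=\sqrt2$. By~\eqref{eq:win},
\[
v_{i+1}\le(v_i+c)/\sqrt2.
\]
Hence $v_i+c\le(2+\sqrt2)c$ for all $i$. By~\eqref{eq:true}, for every $k$,
\[
\|s(k)\|_\infty\le(2+\sqrt2)c+24\rho\le(947X+24)\rho\le40\alpha_N\rho .
\]
Let $\rho$ decrease to $\rho_\infty^*$.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:nl}}\label{app:nl}
Suppose that the constraints hold before time $k$, which is vacuous for $k=0$. By~\eqref{eq:res}, the error obeys~\eqref{eq:err} up to time $k$ with noise in $\W$. Extend this noise by zero. Theorem~\ref{th:inf} and causality give $\|s(k)\|_\infty\le40\alpha_N\rho_\infty^*\le\eta$. Since
\[
(S_xx,S_uu)=(S_xC_x\hat z,S_u\hat u)+s,
\]
the constraints hold at time $k$, and hence at all times by induction. The same identity gives the bound on the limit superior.\hfill$\square$

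\end{document}
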